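# EXACT ERROR EXPONENTS FOR THE MINIMIZATION OF DISCONTINUOUS FUNCTIONS IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fixed Borel function on $[0,1]^m$ is to be minimized from $n$ observations in gaussian noise, with $n$ known in advance. We study the probability that the selected point misses the essential infimum by more than $\varepsilon$. One automaton makes this probability exponentially small for every continuous function and every countably infinite environment that is bounded below. For Borel functions, the best exponent that can be guaranteed for all large $n$ is asymptotic to $\varepsilon^2n/(2\sigma^2\log^2 n)$, whatever use is made of the locations of the points. Exact exponents are found for a scale of classes between these extremes. On the Sobolev space $W^{1,m}$, $m\ge2$, the Borel exponent is multiplied by $(m/(m-1))^2$.

## 1. PROBLEM FORMULATION

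A random environment answers each strategy $x$ with a random loss of mean $Q(x)$. After $n$ observations, a search procedure names a basepoint $X_n$. Let $q_{\min}$ be the essential infimum of $Q$. Devroye [1] constructed an automaton with an expanding memory for which, under moment conditions on the noise,

$$\Gamma_n(\varepsilon)=-\log P\{Q(X_n)>q_{\min}+\varepsilon\}\tag{1}$$

tends to infinity for every $\varepsilon>0$.

The same proof in [1] covers countably infinite (c.i.) environments and Borel functions on $\mathbb R^m$. The two settings are linked there by the suggestion that the domain be cut into small rectangles, each treated as one strategy. No rate is claimed. The estimates in that proof cannot give an exponent above $\sqrt n$, because the memory size and the experience per point have a product of at most $n$.

We ask how fast (1) can grow, and whether the two settings are equally hard.

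The closest results concern the reservoir model, in which strategies have independent random means and no location. Following Grossman and Moshkovitz [2], Gong and Sellke [3] showed for Bernoulli responses that the optimal exponent is $cn/\log^2n$, where $c$ is half a squared Fisher distance. For gaussian noise, that expression for $c$ reads $\varepsilon^2/2\sigma^2$. Reservoirs with a gap allow faster rates [4].

The lower bound of [3] does not cover the problem of [1]. A fixed Borel function is nearly constant on most small rectangles, and a procedure can exploit this. For procedures that use locations, consistency for all continuous functions is known [5], and rates are known under smoothness assumptions [6,7].

We show that the answer depends on how well rectangles represent $Q$. Suppose that, in a partition into $N$ cubes, $Q$ is nearly constant on most cubes outside a proportion $e^{-\psi(N)}$ of their volume. Let $K_n$ be the largest $K$ with $K\psi(K)\le n$. With gaussian noise of variance $\sigma^2$ and a known horizon, the best exponent that can be guaranteed on this class is asymptotic to

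$$\frac{\varepsilon^2}{2\sigma^2}\cdot\frac{n}{\log^2K_n}.\tag{2}$$

One automaton, knowing neither $\psi$, $\varepsilon$ nor $\sigma$, attains any prescribed fraction $1-\eta<1$ of (2) for all $\psi$. The same automaton has an exponent of order $n$ in continuous and c.i. environments. To our knowledge, the lower bound for a fixed function, the intermediate rates and the Sobolev constant are new.

Several ideas are borrowed. Moving rejection thresholds come from [2,3], and the slow deterioration of frequently sampled strategies in the lower bound comes from [3]. A final comparison of candidates on fresh samples is also used in [6]. The first step of lemma 6 imitates the decomposition of a measure with respect to a capacity [8].

## 2. A GENERAL SETTING

Let $B=[0,1]^m$, with Lebesgue measure $\lambda$. An environment is a Borel family of distributions $F_x$, $x\in B$, with finite means $Q(x)$. We assume throughout that

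$$q_{\min}=\operatorname{ess\,inf}_\lambda Q>-\infty .$$

Given the past, the response $Y_i$ to the input $W_i$ has distribution $F_{W_i}$. Two types of environment are considered, both with $\sigma>0$.

(i) The environment is *gaussian* if $F_x=N(Q(x),\sigma^2)$ for all $x$.

(ii) It is *subgaussian* if $E_x e^{u(Y-Q(x))}\le e^{u^2\sigma^2/2}$ for all $u$ and $x$. This includes gaussian noise and uniformly bounded noise.

A *procedure* consists of one rule for each horizon $n$. The rule chooses $W_1,\dots,W_n$ and then $X_n$ in $B$, as measurable functions of the earlier responses and of an independent random variable. Procedures that do not know the horizon, such as those of [1], are special cases.

The *cells of level $l$* are the $N=2^{ml}$ dyadic cubes of side $2^{-l}$, with boundaries assigned so that they form nested partitions of $B$. Let $\psi:\{1,2,\dots\}\to[1,\infty)$ be nondecreasing. A cell $C$ of the partition into $N$ cells is *$\delta$-flat* if, for some constant $c$,

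$$\lambda\{x\in C:|Q(x)-c|>\delta\}\le e^{-\psi(N)}\lambda(C).\tag{3}$$

We write $Q\in\mathcal C(\psi)$ if, for every $\delta>0$, the proportion of $\delta$-flat cells tends to one as $l\to\infty$. Put

$$K_n=\max\{K:K\psi(K)\le n\}.\tag{4}$$

Then $K_n\le n$ and $K_n\to\infty$. Every Borel function belongs to $\mathcal C(1)$, by lemma 3.

We say that $Q$ has *open wells* if, for every $\varepsilon>0$, there is a nonempty open set on which $Q\le q_{\min}+\varepsilon$ almost everywhere. Upper semicontinuous functions and almost everywhere continuous functions have this property. So does a c.i. environment, once its $i$-th strategy is identified with the interval $(2^{-i},2^{1-i}]$. In that case $q_{\min}$ is the infimum over all strategies.

Finally, $W^{1,p}$ denotes the Borel functions in $L^p(B)$ whose weak gradient is in $L^p(B)$.

## 3. DESCRIPTION OF THE AUTOMATON

The only design parameter is a sequence $\eta_n\in(0,1/2]$. It bounds the share of the observations spent on overhead.

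(i) The *ranks* are $k=1,\dots,k^*$, where $k^*$ is the least $k$ with $e^{k^5}\ge2^m(n+1)$. Let

$$n_k=\left\lfloor\frac{\eta_n n}{22k^6}\right\rfloor .$$

Let $N_k$ be the largest power of $2^m$ not exceeding $\min(e^{k^5},n_k/k^3)$, and let $b_k=\lfloor n_k/N_k\rfloor\ge k^3$. We need $n_k\ge k^3$ for all ranks. Under the hypotheses of theorem 1 this holds for all large $n$. For other $n$ the rule is arbitrary.

(ii) There is one *run* for each triple $(k,y,s)$ in which $y$ and $s$ are multiples of $1/k$, with $|y|\le k$ and $0<s\le k$. Thus there are at most $3k^4$ runs of rank $k$. The *slope* of the run is $v=s/(k^5+2)$, and its thresholds are

$$\tau_t=y+\sum_{i=b_k}^{t-1}\frac1i\left(v+\frac1k\Big(\frac{b_k}{i}\Big)^{1/4}\right),\qquad b_k\le t\le n_k .\tag{5}$$

(iii) A run visits the $N_k$ cells of the corresponding partition in turn and makes one *trial* in each. In a trial, a point is drawn uniformly from the cell and applied repeatedly. Let $\bar Y_t$ be the average of its first $t$ losses. The point is rejected at the first $t\in[b_k,n_k]$ with $\bar Y_t>\tau_t$. If there is no such $t$, it is accepted and stored. The run ends when a point is accepted or all its cells have been tried.

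(iv) The runs of all ranks are executed in order of decreasing slope, with ties broken in a fixed way. This phase stops when all runs have ended or when $n-\sum_k4k^4n_k$ observations have been made.

(v) Take any point as the initial champion. For $k=k^*,\dots,1$, apply the champion and each stored point of rank $k$ another $n_k$ times. The point with the lowest new average becomes the champion. The last champion is $X_n$. Any observations left over are ignored.

The order in (iv) is what allows the automaton to adapt. If a useful run is not completed, the time has been lost in runs with at least as large a slope. Long trials that end in rejection are unlikely in such runs, whatever the values of $Q$. Only $O(\log n)$ points are stored.

## 4. RATES OF CONVERGENCE

**Theorem 1.** *Let the environment be subgaussian, and use the automaton (i)–(v).*

*(a) Suppose that $Q\in\mathcal C(\psi)$, $\eta_n\to\eta\ge0$ and $\eta_n^5\log K_n\to\infty$. Then, for every $\varepsilon>0$,*

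$$\liminf_n\frac{\log^2K_n}{n}\,\Gamma_n(\varepsilon)\ge(1-\eta)\frac{\varepsilon^2}{2\sigma^2}.\tag{6}$$

*(b) Suppose that $Q$ has open wells and $\eta_n$ is constant. Then $\liminf_n\Gamma_n(\varepsilon)/n>0$ for every $\varepsilon>0$.*

A constant $\eta_n$ satisfies (a) for all $\psi$ at once. For a given $\psi$, the choice $\eta_n=\min(1/2,(\log K_n)^{-1/6})$ gives (6) with $\eta=0$. No procedure can guarantee more.

**Theorem 2.** *Fix $\psi$ and $\sigma$. For every procedure there is a lower semicontinuous $Q\in\mathcal C(\psi)$, with $0\le Q\le1$ and $\lambda\{Q=0\}\ge1/2$, such that in the gaussian environment*

$$\liminf_n\frac{\log^2K_n}{n}\,\Gamma_n(\varepsilon)\le\frac{\varepsilon^2}{2\sigma^2}\qquad\text{for all }\varepsilon\in(0,1).\tag{7}$$

The function in theorem 2 depends on neither $n$ nor $\varepsilon$, and at least half of its domain is optimal. The restriction $\varepsilon<1$ is a choice of units. Some instances of the two theorems follow.

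| $\psi(N)$ | Optimal exponent divided by $\varepsilon^2/2\sigma^2$ |
|---|---|
| $1$ (all Borel functions) | $n/\log^2n$ |
| $N^\gamma$, $\gamma>0$ | $(1+\gamma)^2\,n/\log^2n$ |
| $\exp(\log^aN)$, $a>1$ | $n/(\log n)^{2/a}$ |
| $e^N$ | $n/(\log\log n)^2$ |

Three different behaviors occur among the Sobolev spaces.

**Theorem 3.** *Let $m\ge2$ and let the environment be gaussian. Put $\kappa_p=1$ for $1\le p<m$, and $\kappa_m=(m/(m-1))^2$.*

*(a) If $p>m$, the automaton with constant $\eta_n$ satisfies $\liminf_n\Gamma_n(\varepsilon)/n>0$ for all $Q\in W^{1,p}$ and $\varepsilon>0$.*

*(b) If $1\le p\le m$, the automaton with $\eta_n=\min(1/2,(\log n)^{-1/6})$ satisfies*

$$\liminf_n\frac{\log^2n}{n}\,\Gamma_n(\varepsilon)\ge\kappa_p\frac{\varepsilon^2}{2\sigma^2}\tag{8}$$

*for all $\varepsilon>0$ and all $Q\in W^{1,p}$ with $q_{\min}>-\infty$.*

*(c) If $1\le p\le m$, then for every procedure there is a lower semicontinuous $Q\in W^{1,p}$, with $0\le Q\le1$, for which the left side of (8) is at most the right side for all $\varepsilon\in(0,1)$.*

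The example in (c) does not depend on altering a function on a null set. It is $\min(1,R)$, where $R$ is the pointwise sum of a series of nonnegative Lipschitz functions that converges in $W^{1,p}$.

The proofs are in the appendix. Informally, about $K_n$ random points are needed to be sufficiently sure that the sample contains good ones. Reducing these to a single point takes about $\log K_n$ successive increases of experience. At each of them the noise can conceal a loss of $\varepsilon/\log K_n$, and the total cost in log-likelihood is (2).

## 5. CONCLUSION

The two settings of [1] share a convergence theorem, but their optimal rates differ. In gaussian noise, c.i. environments admit exponentially small error probabilities, and Borel environments do not. The cost of representing a function by rectangles is the factor $\log^2K_n$.

Our results concern the basepoint and not the losses incurred during the search. The sharp upper bounds use the horizon. If it is unknown, one can execute the rules with horizons $1,2,4,\dots$ and report the latest result, which loses at most a factor 4 in (6). We have not determined whether one procedure can have both $\eta=0$ in (6) and the exponential rate of theorem 1(b).

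## 6. APPENDIX

We regard all trials of all runs as generated in advance and independently. The automaton reads only those that it reaches.

**Lemma 1.** *Let the environment be subgaussian. Consider a trial at a given point $x$ in the run $(k,y,s)$, and write $b=b_k$.*

*(a) For $2b<t\le n_k$, whatever the value of $Q(x)$,*

$$P\{\text{rejection at }t\}\le\exp\left(-\frac{(t-b)v^2}{2\sigma^2}-\frac{\sqrt{t/k}}{4\sigma^2}\right).$$

*(b) If $Q(x)\le y-1/k$, rejection has probability at most $\exp(-b/(2\sigma^2k^2))$.*

*(c) If $Q(x)>y+s+6/k$, acceptance has probability at most $\exp(-n_k/(2\sigma^2k^2))$.*

*Proof.* (a) Put

$$D=\sum_{i=b}^{t-1}i(\bar Y_{i+1}-\bar Y_i)=(t-1)\bar Y_t-b\bar Y_b-\sum_{b<i<t}\bar Y_i .$$

This is a linear combination of the losses whose coefficients sum to zero, so $ED=0$. For iid variables of unit variance, the increments $\bar Y_{i+1}-\bar Y_i$ are uncorrelated and have variances $1/(i(i+1))$. The squared coefficients of $D$ therefore sum to $\sum_{i=b}^{t-1} i/(i+1)\le t-b$.

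Rejection at $t$ means that $\bar Y_t>\tau_t$ and $\bar Y_i\le\tau_i$ for $b\le i<t$. By the second expression for $D$, this implies

$$D\ge\sum_{i=b}^{t-1}i(\tau_{i+1}-\tau_i)\ge(t-b)(v+u),\qquad u=\frac{(b/t)^{1/4}}{k}.$$

By Chernoff's bound, the probability is at most $\exp(-(t-b)(v^2+u^2)/2\sigma^2)$. Since $t>2b$ and $b\ge k^3$, we have $(t-b)u^2\ge\sqrt{bt}/(2k^2)\ge\sqrt{t/k}/2$.

(b) Let $S_t=t(\bar Y_t-Q(x))$. Rejection requires $S_t>t/k$ for some $t\ge b$. Apply the maximal inequality to the nonnegative supermartingale $\exp\big(S_t/(k\sigma^2)-t/(2k^2\sigma^2)\big)$.

(c) Since $n_k/b\le2N_k\le2e^{k^5}$, formula (5) gives

$$\tau_{n_k}\le y+v\big(1+\log(n_k/b)\big)+5/k\le y+s+5/k .$$

Acceptance thus requires $\bar Y_{n_k}<Q(x)-1/k$, and Chernoff's bound applies. Q E D

**Lemma 2.** *Let the environment be subgaussian. Fix a run $(k,y,s)$ of slope $v$, and let $\pi$ be the probability that all its $N_k$ trials end in rejection. Then*

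$$P\Big\{Q(X_n)>y+s+\frac8{\sqrt k}\Big\}\le\exp\left(-\frac{(1-\eta_n)nv^2}{2\sigma^2}+\rho_n\right)+\pi+3n\exp\left(-\frac{\eta_nn}{88\sigma^2k^9}\right),\tag{9}$$

*where $\rho_n=o(n/\log^2n)$ does not depend on the run.*

*Proof.* We first bound the probability that the run is not completed. For a trial of rank $j$ and length $T$, let $Z=T-b_j$ if it ends in rejection with $T>2b_j$. Otherwise let $Z=0$. A run of rank $j$ uses at most

$$2N_jb_j+n_j+\sum Z\le3n_j+\sum Z$$

observations, the sum being over its trials. If the fixed run is not completed, the sum of $Z$ over all trials in runs of slope at least $v$ must therefore exceed

$$n-13\sum_jj^4n_j\ge(1-\eta_n)n .$$

By lemma 1(a), each such trial of rank $j$ satisfies

$$Ee^{v^2Z/2\sigma^2}\le1+\sum_{t>j^3}e^{-\sqrt{t/j}/4\sigma^2}\le1+Ce^{-cj},$$

where $C,c>0$ depend only on $\sigma$. Independence and Markov's inequality give the first term of (9), with

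$$\rho_n=3C\sum_jj^4N_je^{-cj}.$$

Recall that $N_j\le\min(n,e^{j^5})$. The ranks with $j^5\le\frac12\log n$ contribute $O(\sqrt n)$ to $\rho_n$. The others contribute $O(n\exp(-c'(\log n)^{1/5}))$ for some $c'>0$. Hence $\rho_n=o(n/\log^2n)$.

Next, note that $n_j\ge\eta_nn/(44j^6)$, and put $\beta=\exp(-\eta_nn/(88\sigma^2k^9))$. By lemma 1(c), the probability that the run accepts a point with $Q>y+s+6/k$ is at most $n\beta$.

In step (v), a new average at rank $j\le k$ differs from its mean by more than $d_j=j^3k^{-9/2}$ with probability at most $2\beta$. There are at most $n$ such averages.

Suppose that the run is completed, that not all its trials are rejected, and that none of the last two kinds of error occurs. Then a point with $Q\le y+s+6/k$ enters step (v) at rank $k$. At each rank $j\le k$, the new champion is within $2d_j$ of the best contestant. Since $2\sum_{j\le k}d_j\le2/\sqrt k$, inequality (9) follows. Q E D

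**Lemma 3.**

*(a) Every Borel function $Q:B\to\mathbb R$ is in $\mathcal C(1)$.*

*(b) If $m\ge2$ and $0<\gamma<1/(m-1)$, then $W^{1,m}\subset\mathcal C(N^\gamma)$.*

*(c) Let $Q\in\mathcal C(\psi)$ and $\delta>0$. There is a $\xi>0$ such that, at every sufficiently high level, at least $\xi N$ of the $N$ cells satisfy*

$$\lambda\{x\in C:Q(x)>q_{\min}+3\delta\}\le e^{-\psi(N)}\lambda(C).\tag{10}$$

*Proof.* (a) Let $\alpha>0$. By Lusin's theorem, $Q$ agrees with a continuous function outside a set of measure at most $\alpha$. That set occupies more than a proportion $1/e$ of at most $e\alpha N$ cells. At high levels all other cells are $\delta$-flat.

(b) We use Trudinger's inequality ([9]; see [10, lemmas 7.13 and 7.16]). There are $c_1,c_2>0$, depending only on $m$, such that for every cube $C$ and every nonconstant $u\in W^{1,m}(C)$ with average $u_C$,

$$\int_C\exp\left(c_1\Big(\frac{|u-u_C|}{\|\nabla u\|_{L^m(C)}}\Big)^{m/(m-1)}\right)d\lambda\le c_2\lambda(C).$$

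Choose $\beta$ with $(m-1)\gamma<\beta<1$. Only $O(N^\beta)$ cells have $\int_C|\nabla Q|^m>N^{-\beta}$. In each remaining cell, the set $\{|Q-Q_C|>\delta\}$ has relative measure at most

$$c_2\exp\big(-c_1\delta^{m/(m-1)}N^{\beta/(m-1)}\big).$$

This is below $e^{-N^\gamma}$ for large $N$.

(c) The set $S=\{Q\le q_{\min}+\delta\}$ has positive measure. By the density theorem, the proportion of cells more than half filled by $S$ tends to $\lambda(S)$. If such a cell is $\delta$-flat, its constant in (3) is at most $q_{\min}+2\delta$, because $e^{-\psi(N)}<1/2$. The cell then satisfies (10). Take $\xi=\lambda(S)/2$. Q E D

We now define the functions used in the lower bounds. For large $n$, put

$$K=K_n,\qquad H=\lfloor K/\log^8K\rfloor,\qquad L=\lceil2n/K+\log^2K\rceil,\qquad M=2^mH+1 .$$

For $a=(l,z)$ with $L\le l<2L$ and $z\in\{0,\dots,2^l\}^m$, let

$$w_a(x)=\frac1L\prod_{i=1}^m\big(1-|2^lx_i-z_i|\big)_+ .$$

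These functions sum to one on $B$. Also, $w_a(x)>0$ only if $2^{-l}z$ is a vertex of the level $l$ cell that contains $x$.

A *tree* is a family of cells of levels $0,\dots,2L-1$ that is closed under taking parents and has at most $M$ cells at each level. For $h\in(0,1]$, let $\mathcal F(n,h)$ consist of the functions

$$f=\sum_a\theta_aw_a,\qquad\theta_a\in\{0,h/H,2h/H,\dots,h\},$$

whose coefficients are carried by some tree. This means that $\theta_{(l,z)}=0$ unless $2^{-l}z$ is a vertex of a level $l$ cell of that tree. Each such $f$ is Lipschitz, and $0\le f\le h$.

**Lemma 4.** *For large $n$, with constants $C$ depending only on $m$:*

*(a) $\log|\mathcal F(n,h)|\le Cn/\log^5K$.*

*(b) Each $f\in\mathcal F(n,h)$ vanishes outside a union of at most $3^mM$ cells of level $L$. Moreover, $M=o(K)$ and $2^{mL}\ge K^2e^{\psi(K)}$.*

*(c) For $1\le p\le m$, each such $f$ satisfies $\int|\nabla f|^p\,d\lambda\le CHL^{1-p}2^{-(m-p)L}$.*

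*Proof.* (a) Each level of a tree is a subset of the at most $2^mM$ children of the preceding level. So there are at most $2^{2^{m+1}ML}$ trees. Each carries at most $(H+1)^{2^mML}$ coefficient vectors. Thus $\log|\mathcal F|\le CHL\log K$. Now use $L\le C(n/K)\log^2K$.

(b) The function vanishes outside the level $L$ cells of its tree and their neighbors. The last inequality follows from $\psi(K)\le n/K$ and the definition of $L$.

(c) The terms of level $l$ sum to a function with gradient at most $\sqrt m\,2^l/L$. This function vanishes outside a set $U_l$ of measure at most $3^mM2^{-ml}$. A sum of distinct powers of 2 is at most twice its largest term. Hence, almost everywhere,

$$|\nabla f|^p\le(2\sqrt m/L)^p\sum_{l=L}^{2L-1}2^{lp}\,1_{U_l}.$$

Integration gives (c). Q E D

In what follows, $P_Q$ denotes the law of a rule in the gaussian environment with mean function $Q$.

**Lemma 5.** *Let $R:B\to[0,\infty]$ be Borel, let $h\in(0,1]$, and put $Q_f=\min(1,R+f)$. For every rule with horizon $n$ there is an $f\in\mathcal F(n,h)$ such that*

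$$-\log P_{Q_f}\{Q_f(X_n)\ge h\}\le\left(\frac{h^2}{2\sigma^2}+o(1)\right)\frac n{\log^2K_n}.\tag{11}$$

*The term $o(1)$ is uniform in $R$, $h$ and the rule.*

*Proof.* Write $\mathcal F=\mathcal F(n,h)$. We run the rule in an auxiliary environment that deteriorates where it is sampled. We then show that some member of $\mathcal F$ explains the responses almost as well.

Let $t_0=n/(HL)$ and $A=H/\log^3H$, and define

$$\mu(t)=h\min\left(1,\frac{\log_+(t/t_0)}{\log A}\right).$$

Give each index $a$ the clock $T_a(i)=\sum_{j\le i}w_a(W_j)$, and put

$$\mu_i=\sum_a\int_{T_a(i-1)}^{T_a(i)}\mu(t)\,dt .$$

The intervals in this sum have total length one, so $0\le\mu_i\le h$. Let $P^*$ be the law of the rule when

$$Y_i=\min(1,R(W_i)+\mu_i)+\sigma\zeta_i,$$

where the $\zeta_i$ are independent standard normal variables.

From the inputs and $X_n$, define a random function $F=\sum_a\theta_aw_a$ as follows. If $w_a(X_n)>0$, let $\theta_a=h$. Otherwise, let $\theta_a$ be the average of $\mu$ over $[0,T_a(n)]$, rounded down to a multiple of $h/H$. The average is taken to be zero if $T_a(n)=0$. Clearly $F(X_n)=h$.

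We check that $F\in\mathcal F$. The cells that contain $X_n$, or more than $n/(2^mH)$ of the inputs counted with multiplicity, form a tree. If $\theta_a\ne0$ and $w_a(X_n)=0$, then $T_a(n)>t_0$. More than $n/H$ inputs then lie in the at most $2^m$ cells around the vertex of $a$, so one of those cells is in the tree. The tree therefore carries the coefficients of $F$.

For $f\in\mathcal F$, let $\Delta_i(f)=Q_f(W_i)-\min(1,R(W_i)+\mu_i)$. Then

$$|\Delta_i(f)|\le|f(W_i)-\mu_i|\le h .$$

Also,

$$F(W_i)-\mu_i=\sum_a\int_{T_a(i-1)}^{T_a(i)}(\theta_a-\mu(t))\,dt .$$

The Cauchy–Schwarz inequality gives

$$\sum_{i=1}^n\Delta_i(F)^2\le\sum_a\int_0^{T_a(n)}(\theta_a-\mu(t))^2\,dt.$$

At most $2^mL$ indices have $w_a(X_n)>0$. Each contributes at most $h^2At_0$, since $\mu=h$ beyond $At_0$.

For the other indices, let $U$ be uniform on $(0,1)$. For fixed $T>0$, the variable $\mu(TU)$ is a Lipschitz function of $\log U$ with constant $h/\log A$. Since $\log U$ has variance one, $\mu(TU)$ has variance at most $h^2/\log^2A$. Such an index thus contributes at most $T_a(n)(h^2/\log^2A+h^2/H^2)$. As $\sum_aT_a(n)=n$, every trajectory satisfies

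$$\sum_{i=1}^n\Delta_i(F)^2\le nh^2\left(\frac1{\log^2A}+\frac1{H^2}+\frac{2^mA}H\right)=(1+o(1))\frac{nh^2}{\log^2K}.\tag{12}$$

The density of $P_{Q_f}$ with respect to $P^*$ is

$$\Lambda_f=\exp\left(\frac1\sigma\sum_i\Delta_i(f)\zeta_i-\frac1{2\sigma^2}\sum_i\Delta_i(f)^2\right).$$

For fixed $f$, the variable $\Delta_i(f)$ is determined before $\zeta_i$ is drawn. Hence $E^*\exp(u\sum_i\Delta_i(f)\zeta_i)\le e^{u^2h^2n/2}$ for all real $u$. The usual bound for a maximum of subgaussian variables and lemma 4(a) give

$$E^*\max_{f\in\mathcal F}\Big(-\sum_i\Delta_i(f)\zeta_i\Big)\le h\sqrt{2n\log|\mathcal F|}=o(n/\log^2K).\tag{13}$$

By Jensen's inequality, (12) and (13),

$$\sum_{f\in\mathcal F}P_{Q_f}\{F=f\}=E^*\Lambda_F\ge\exp(E^*\log\Lambda_F)\ge\exp\left(-\Big(\frac{h^2}{2\sigma^2}+o(1)\Big)\frac n{\log^2K}\right).$$

Choose the largest term on the left, and use $\log|\mathcal F|=o(n/\log^2K)$. Since $F=f$ implies $Q_f(X_n)\ge h$, we obtain (11). Q E D

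The function in lemma 5 depends on $n$. To obtain one function for infinitely many horizons, we must add later perturbations without disturbing the earlier experiments. Small Lebesgue measure is not enough for this, because a rule may concentrate its inputs on a null set.

Let $h_1,h_2,\dots$ list every rational in $(0,1]$ infinitely often. Let $n(1)<n(2)<\cdots$ be large horizons, and put $\mathcal F_j=\mathcal F(n(j),h_j)$. A *pile* is a series $R=\sum_jg_j$, where $g_j$ is a sum of $r_j\ge0$ members of $\mathcal F_j$, with repetitions allowed. Its *weight* is $\sum_jr_j2^{-j}$.

**Lemma 6.** *For every procedure there is a pile $R$ of weight at most one such that $Q=\min(1,R)$ satisfies*

$$\liminf_n\frac{\log^2K_n}n\big(-\log P_Q\{Q(X_n)>\varepsilon\}\big)\le\frac{\varepsilon^2}{2\sigma^2}\qquad\text{for all }\varepsilon\in(0,1).$$

*Proof.* Let $\nu_{n,i}$ be the law of $W_i$ under the rule with horizon $n$ when $Q\equiv0$. Put

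$$\nu=\sum_n\frac{2^{-n}}{n}\sum_{i\le n}\nu_{n,i}.$$

For Borel functions $Q,Q'$ with values in $[0,1]$, the relative entropy of $P_Q$ with respect to $P_{Q'}$ is $E_Q\sum_i(Q-Q')^2(W_i)/2\sigma^2$. Since $P_Q\ll P_0$, the law of each $W_i$ under $P_Q$ is absolutely continuous with respect to $\nu$. By Pinsker's inequality, for fixed $n$ and $Q$,

$$\int|Q'-Q|\,d\nu\to0\quad\text{implies}\quad P_{Q'}\to P_Q\text{ in total variation.}\tag{14}$$

Among piles of finite weight, the supremum of $\nu\{R=\infty\}$ is attained by a pile $R_0$ of weight at most $1/2$. To see this, take a maximizing sequence. Delete initial terms from its $i$-th member until the weight is at most $2^{-i-1}$, which does not change the set where that member is infinite. Then add the resulting piles.

We claim that

$$e_j=\max_{f\in\mathcal F_j}\int_{\{R_0<\infty\}}f\,d\nu\to0 .\tag{15}$$

Choose a maximizer $f_j$ for each $j$. The pile $R_0+\sum_jf_j$ has finite weight. By the maximality of $R_0$, the series $\sum_jf_j$ converges $\nu$-almost everywhere on $\{R_0<\infty\}$. Its terms tend to zero there, and bounded convergence gives (15).

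We now choose indices $2\le j_1<j_2<\cdots$ inductively. Given $R_{r-1}$ and $j_r$, apply lemma 5 with horizon $n(j_r)$, height $h_{j_r}$ and background $R_{r-1}$. Add the resulting function to $R_{r-1}$ to obtain $R_r$. Put $Q_r=\min(1,R_r)$ and

$$p_r=P_{Q_r}\{Q_r(X_{n(j_r)})\ge h_{j_r}\}>0 .$$

By (14), there is a $\beta_r>0$ such that replacing $Q_r$ by any $[0,1]$-valued $Q'$ with $\int|Q'-Q_r|\,d\nu\le\beta_r$ changes probabilities at this horizon by at most $p_r/2$. By (15), the indices can be chosen so that $h_{j_r}=h_r$ for all $r$ and

$$e_{j_r}\le2^{-r}\min_{i<r}\beta_i\qquad(r\ge2).$$

The limit $R=\lim_rR_r$ is a pile of weight at most one. The function $Q=\min(1,R)$ satisfies $Q\ge Q_r$, with equality on $\{R_0=\infty\}$. Therefore

$$\int(Q-Q_r)\,d\nu\le\sum_{i>r}e_{j_i}\le\beta_r .$$

It follows that $P_Q\{Q(X_{n(j_r)})\ge h_r\}\ge p_r/2$ for every $r$. Fix a rational $h\in(\varepsilon,1]$ and apply (11) along the indices with $h_r=h$. Then let $h$ decrease to $\varepsilon$. Q E D

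**Proof of theorem 1.** (a) Fix $0<\delta<\varepsilon/4$. Let $k$ be the least integer with $e^{k^5}\ge2^m(K_n+1)$. Then

$$k\le k^*,\qquad k^5\sim\log K_n,\qquad\eta_nk\to\infty,\qquad N_k\to\infty .$$

Let $y$ and $s$ be the least multiples of $1/k$ with $y\ge q_{\min}+3\delta+1/k$ and $s\ge\varepsilon-4\delta$. For large $n$, the triple $(k,y,s)$ is a run, and $y+s+8/\sqrt k\le q_{\min}+\varepsilon$.

To bound $\pi$ in (9), put

$$z=\min\big(\psi(N_k),\,b_k/(2\sigma^2k^2)\big).$$

For large $n$ we have $z\ge1$. By lemma 1(b), a trial in a cell satisfying (10) ends in rejection with probability at most $2e^{-z}\le e^{-z/4}$. Lemma 3(c) gives $\pi\le\exp(-\xi N_kz/4)$.

By the definition of $N_k$, either $N_k>K_n$, in which case $N_k\psi(N_k)>n$, or $N_k>2^{-m}n_k/k^3$. Also $N_kb_k\ge n_k/2$. In both cases

$$N_kz\ge c\,\eta_nn/k^9$$

for some $c>0$ that does not depend on $n$.

Since $\eta_nk\to\infty$, the last two terms of (9) have exponents of larger order than $n/k^{10}\sim n/\log^2K_n$. The first term has exponent

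$$(1-\eta+o(1))\frac{(\varepsilon-4\delta)^2}{2\sigma^2}\cdot\frac n{\log^2K_n}.$$

Letting $\delta\to0$ proves (6).

(b) Take a nonempty open set on which $Q\le q_{\min}+\varepsilon/2$ almost everywhere. Let $s=1/k$, and let $y$ be the least multiple of $1/k$ with $y\ge q_{\min}+\varepsilon/2+1/k$. Fix $k$ so large that $|y|\le k$ and $y+s+8/\sqrt k\le q_{\min}+\varepsilon$. Require also that the open set contain a cell of the finest partition with at most $e^{k^5}$ cells.

For large $n$, this is the partition used at rank $k$, and $b_k$ grows linearly in $n$. Lemma 1(b), applied to that one cell, gives $\pi\le\exp(-b_k/(2\sigma^2k^2))$. All three terms of (9) are now exponentially small. Q E D

**Proof of theorem 2.** Choose each $n(j)$ so large that lemma 4 applies and that its parameters satisfy $4^j3^mM\le K$. Take $R=\sum_jg_j$ and $Q=\min(1,R)$ from lemma 6. The function $Q$ is an increasing limit of continuous functions, so it is lower semicontinuous.

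Since $R$ has weight at most one, $g_j$ has at most $2^j$ summands. It therefore vanishes outside a set $E_j$ made of at most $2^{-j}K$ cells of level $L$, where $K$ and $L$ belong to the horizon $n(j)$. By lemma 4(b),

$$\lambda(E_j)\le2^{-j}e^{-\psi(K)}/K .\tag{16}$$

Thus $\lambda\{Q=0\}\ge1/2$ and $q_{\min}=0$. Lemma 6 now gives (7).

It remains to show that $Q\in\mathcal C(\psi)$. Consider the partition into $N$ cells, and fix $j$.

- If $N\ge K$, the proportion of cells that meet $E_j$ is at most $2^{-j}K/\min(N,2^{mL})\le2^{-j}$.
- If $N<K$, then by (16), $E_j$ has relative measure at most $2^{-j}e^{-\psi(N)}$ in every cell.

Consequently, at every level, the set $\bigcup_{j>J}E_j$ has relative measure at most $e^{-\psi(N)}$ in all but a proportion $2^{-J}$ of the cells. Outside this set, $Q$ equals the continuous function $\min(1,g_1+\dots+g_J)$. At all sufficiently high levels, a proportion at least $1-2^{-J}$ of the cells is therefore $\delta$-flat. Since $J$ and $\delta$ are arbitrary, $Q\in\mathcal C(\psi)$. Q E D

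**Proof of theorem 3.** (a) By the Sobolev embedding theorem, $Q$ agrees almost everywhere with a continuous function. It has open wells, and theorem 1(b) applies.

(b) For $p<m$, use lemma 3(a) and theorem 1(a) with $K_n=n$. For $p=m$, lemma 3(b) allows $\psi(N)=N^\gamma$ for every $0<\gamma<1/(m-1)$. Then $\log K_n\sim(\log n)/(1+\gamma)$, and theorem 1(a) gives (8) with $(1+\gamma)^2$ in place of $\kappa_m$. The automaton does not depend on $\gamma$, so we may let $\gamma\to1/(m-1)$.

(c) If $p<m$, take $\psi\equiv1$, so that $K_n=n$. The bound in lemma 4(c) tends to zero, because $H\le K$ and $L\ge\log^2K$.

If $p=m$, take $\psi(N)=N^{1/(m-1)}$, so that $K_n=\lfloor n^{(m-1)/m}\rfloor$. Then $L\ge n/K\ge K^{1/(m-1)}$. The bound in lemma 4(c) is at most $CH/K$, which again tends to zero.

In both cases, lemma 4(b) shows that $\|f\|_{L^p}\to0$ uniformly over $\mathcal F(n,h)$. In the proof of theorem 2 we may therefore also require that $\|f\|_{W^{1,p}}\le4^{-j}$ for all $f\in\mathcal F_j$. Then $\|g_j\|_{W^{1,p}}\le2^{-j}$. The series $R$ converges in $W^{1,p}$, and its truncation $Q$ belongs to $W^{1,p}$. Since $\log^2n/\log^2K_n\to\kappa_p$, inequality (7) gives the assertion. Q E D
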